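# Information Overloading: A Spectral Law for the Worst-Case Price of Causality

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimizer of a cognitive action depends on the future of the input. Betti, Gori and Melacci proposed that an on-line agent can cope with this only when it is protected from information overloading. This paper turns the proposal into a quantitative law.

We consider their second-order action with arbitrary nonnegative, possibly nonconvex, potentials whose Hessian lies between $-\Lambda$ and $\Lambda$. The *price of causality* is the best worst-case ratio between the expected action of a randomized causal law and the minimum action, on streams fixed in advance. We prove that for $\Lambda=\kappa\Lambda_0$, with any $\Lambda_0\neq0$ and all sufficiently large $\kappa$, the price has order $\operatorname{tr}\Lambda^{3/4}$. The constants depend only on the coefficients of the action.

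For every $\Lambda$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the price is within a logarithmic factor of
$$1+\min_J\Big(\lambda_{J+1}+\sum_{j\le J}\lambda_j^{3/4}\Big).$$
The law that attains the upper bound ignores all but $J$ modes and loses only a factor $1+\varepsilon$ on the potential term. It is not computationally efficient. At large $\kappa$, deterministic laws are polynomially worse as soon as $\Lambda_0$ has rank at least three. For a power-law model of the spectrum of natural images, we determine the price up to constants as a function of contrast and Gaussian blur.

## 1. Introduction

In the principle of least cognitive action [1, 2], the weights of a network follow a trajectory that minimizes the time integral of a loss plus a kinetic regularizer. The minimizer satisfies conditions at both ends of the time interval, so an agent living in the stream cannot compute it.

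Betti, Gori and Melacci [1] attribute the difficulty to *information overloading*. They blur the video, raise its contrast gradually, and reset the derivatives of the weights on short intervals. Their analysis concerns the terminal conditions. It does not bound the action that a causal agent achieves, and it does not say which quantity is being overloaded. The passage from boundary conditions to initial conditions is still described as a fundamental problem in [3].

Competitive analysis provides a way to pose the question. With first-order movement costs, the optimal ratio to the minimum in hindsight is known for strongly convex losses [4] and for convex losses with quadratic growth [5]. Higher-order movement costs are treated in [6] for strongly convex losses, and [7] solves the problem for linear systems with a fixed quadratic cost. Nonconvex losses are treated in [8, 9] under a growth condition around the minimizer of each loss. These nonconvex bounds depend on a scalar modulus. They cannot describe blurring, which leaves the largest curvature almost unchanged and suppresses the rest of the spectrum.

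Here we determine how the whole spectrum enters, with no convexity or growth condition. At high contrast, the load on a causal agent is $\operatorname{tr}\Lambda^{3/4}$. At any contrast, an agent can trade this load against the error of discarding modes, and the best such trade is optimal up to a logarithm. To our knowledge, no spectral characterization of this kind was known for on-line optimization with movement costs.

The proofs draw on several earlier ideas. The upper bound uses exponential weights with switching costs [10], applied recursively on a tree as in [11]. Chaining has been used in on-line regression [12], and our tree comes from Talagrand's generic chaining [13]. The lower bound at high contrast uses the cat-and-mouse argument of [14] and the theorem of Ding, Lee and Peres on cover times [15]. That random fluctuations accumulate across scales in on-line lower bounds was shown in [16]. The simpler lower bounds adapt the elimination arguments for task systems [17].

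## 2. Cognitive action and causal laws

Let $T\ge2$ and $\mathscr K=\{q\in H^2((0,T),\mathbf R^n): q(0)=\dot q(0)=0\}$. The action of [1] is $\Gamma=R+W$, where
$$R(q)=\int_0^Te^{\theta t}\Big(\frac\mu2|\ddot q|^2+\frac\nu2|\dot q|^2+\gamma\,\dot q\cdot\ddot q+\frac k2|q|^2\Big)dt,\qquad W(q)=\int_0^Te^{\theta t}\,U(t,q)\,dt .$$
The input is absorbed in the time dependence of $U$. We assume $\theta\ge0$, $\mu,\nu,k>0$ and $\gamma^2<\mu\nu$, as implied by the coercivity conditions of [1]. The letters $c,C$ denote positive constants that depend only on these five numbers. In particular, they do not depend on $n$, $T$ or $\Lambda$.

Let $\Lambda$ be positive semidefinite. We choose coordinates so that $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_n)$, and we put $\lambda_{n+1}=0$ and $|x|_\Lambda^2=x\cdot\Lambda x$. The class $\mathscr C(\Lambda)$ consists of the Borel functions $U:[0,\infty)\times\mathbf R^n\to[0,\infty)$ such that $U(\cdot,0)$ is locally integrable and both functions $\frac12|x|_\Lambda^2\pm U(t,x)$ are convex in $x$ for every $t$. For twice differentiable potentials, this last condition means $-\Lambda\preceq\nabla^2U\preceq\Lambda$.

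A *causal law* assigns a trajectory $q\in\mathscr K$ to each potential and each value of a random seed, measurably in the seed. The restriction of $q$ to $[0,t]$ may depend only on the seed and on the restriction of $U$ to times in $[0,t)$. The potential does not depend on the seed. Memory and computation are unlimited. Every on-line policy of filtering or resetting that produces trajectories in $\mathscr K$ is therefore included.

The *price of causality* $P(\Lambda)$ is the infimum of the numbers $P$ for which some causal law satisfies
$$\mathbf E\,\Gamma(q)\le P\,\inf_{\mathscr K}\Gamma\qquad\text{for all }U\in\mathscr C(\Lambda).$$
Restricting to laws with no seed defines $P_{\rm det}(\Lambda)$. Clearly $1\le P\le P_{\rm det}$.

The exponential weight can be removed. The substitution
$$\tilde q=e^{\theta t/2}q,\qquad \tilde U(t,x)=e^{\theta t}U(t,e^{-\theta t/2}x)$$
preserves $\mathscr K$, $\mathscr C(\Lambda)$ and causality. It turns the integrand of $R$ into a fixed positive definite form in $\tilde q$ and its first two derivatives. In all constructions and proofs we may therefore assume
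$$c\|q\|_{H^2}^2\le R(q)\le C\|q\|_{H^2}^2,\qquad W(q)=\int_0^TU(t,q)\,dt. \tag{1}$$

The upper bounds use the curvature only through the following inequality.

**Lemma 1.** *If $U\in\mathscr C(\Lambda)$ and $0<\varepsilon\le1$, then*
$$U(t,x)\le(1+\varepsilon)\,U(t,z)+\varepsilon^{-1}|x-z|_\Lambda^2 .$$

*Proof.* Write $z=(x+\varepsilon x')/(1+\varepsilon)$. The concavity of $U-\frac12|\cdot|_\Lambda^2$ and $U(t,x')\ge0$ give $U(t,z)\ge U(t,x)/(1+\varepsilon)-|x-z|_\Lambda^2/(2\varepsilon)$. ∎

In particular, the agent $q\equiv0$, which learns nothing, has ratio at most $C(1+\lambda_1)$. This is the baseline that a useful law has to beat.

## 3. Information overloading and developmental issues

Define
$$\Phi(\Lambda)=\min_{0\le J\le n}\Big(\lambda_{J+1}+\sum_{j\le J}\lambda_j^{3/4}\Big).$$

**Theorem 1.** *For every $\Lambda$, $0\le J\le n$ and $0<\varepsilon\le1$, there is a randomized causal law, independent of $T$, that moves only the first $J$ coordinates and satisfies*
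$$\mathbf E\,\Gamma(q)\le(1+\varepsilon)\,W(y)+\frac C{\varepsilon^3}\Big(1+\lambda_{J+1}+\sum_{j\le J}\lambda_j^{3/4}\Big)R(y) \tag{2}$$
*for all $U\in\mathscr C(\Lambda)$ and $y\in\mathscr K$. In particular, $P(\Lambda)\le C(1+\Phi(\Lambda))$.*

*Proof.* See Appendix A.

The comparison trajectory $y$ knows the future and uses all the coordinates. The term $\lambda_{J+1}$ is the cost of ignoring the fine modes, and the sum is the cost of searching the coarse ones without foresight. Both multiply only $R(y)$. Hence the law is nearly optimal on any stream whose minimizer has $(1+\Phi)R(y)\ll W(y)$.

The main result is that the sum in (2) is unavoidable.

**Theorem 2 (trace law).** *For every positive semidefinite $\Lambda_0\ne0$ there is $\kappa_0$ such that, for $\Lambda=\kappa\Lambda_0$ with $\kappa\ge\kappa_0$,*
$$c\operatorname{tr}\Lambda^{3/4}\le P(\Lambda)\le C\operatorname{tr}\Lambda^{3/4}.$$
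*The threshold $\kappa_0$ depends on $\Lambda_0$, but $c$ and $C$ do not.*

*Proof.* See Appendix A.

The trace is a measure of information in a literal sense. If $\mathsf H$ is the Rényi entropy of order $3/4$ of the normalized spectrum $\lambda_j/\operatorname{tr}\Lambda$, then
$$\operatorname{tr}\Lambda^{3/4}=(\operatorname{tr}\Lambda)^{3/4}e^{\mathsf H/4}.$$

The next theorem holds with no restriction on the contrast.

**Theorem 3.** *For every $\Lambda$ and $1\le j\le n$,*
$$P(\Lambda)\ge c\min\{\lambda_j,\ j\lambda_j^{3/4}\},\qquad P_{\rm det}(\Lambda)\ge c\,\lambda_j^{\,1-1/(2j)}. \tag{3}$$
*Consequently,*
$$c\,\frac{1+\Phi(\Lambda)}{\log(2+\Phi(\Lambda))}\le P(\Lambda)\le C\,(1+\Phi(\Lambda)). \tag{4}$$

*Proof.* See Appendix A.

Three comments are in order. First, if $\lambda_1\geq1$ and about $\lambda_1^{1/4}$ eigenvalues are comparable with $\lambda_1$, then $P(\Lambda)$ has order $\lambda_1$. In the worst case, no causal law then beats the agent that learns nothing by more than a constant factor. This is complete overloading.

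Second, randomization is necessary for the trace law. Taking $j=3$ gives $P_{\rm det}\ge c\lambda_3^{5/6}$, which grows faster than $\kappa^{3/4}$.

Third, every stream in our lower bounds admits a trajectory with $W(y)=0$. The lower bounds therefore apply to the coefficient of $R(y)$ in (2), however large the coefficient of $W(y)$ is allowed to be.

## 4. Dynamics of the causal law

We now construct the law of Theorem 1 when $J\ge1$ and $\lambda_J\ge1$. The other cases reduce to this one or are immediate.

Put $S=\sum_{j\le J}\lambda_j^{3/4}\ge1$. Divide the first $J$ coordinates into blocks $b=0,1,\dots$, where block $b$ contains the indices $j\le J$ with $2^b\le j<2^{b+1}$. Write $z^b$ for block $b$ of a vector $z$, and set
$$L_b=\lambda_{2^b},\qquad \delta_b=L_b^{-1/4}\le1,\qquad w_b=L_b\delta_b=L_b^{3/4}.$$
Since the eigenvalues decrease,
$$\sum_b2^bw_b\le2S. \tag{5}$$
A unit displacement in block $b$ will take time of order $\delta_b$ and have cost of order $w_b$.

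### 4.1 A hierarchy of trajectories

We use Talagrand's majorizing measure theorem in the following form [13, Chapter 2]. An ellipsoid in a Hilbert space with semi-axes $a_i$ has nested partitions $\mathcal P_0,\mathcal P_1,\dots$, with $|\mathcal P_0|=1$ and $|\mathcal P_l|\le2^{2^l}$, such that
$$\sup_z\sum_{l\ge0}2^{l/2}\operatorname{diam}\mathcal P_l(z)\le C\Big(\sum_ia_i^2\Big)^{1/2}. \tag{6}$$
Here $\mathcal P_l(z)$ is the cell containing $z$.

Let $\mathcal B$ be the unit ball of $H^2((0,1),\mathbf R^J)$. For $A\subset\mathcal B$, put
$$d_b(A)=\sup_{z,z'\in A}\ \max_t|z^b(t)-z'^b(t)|,\qquad D(A)=\sum_bw_b\,d_b(A)^2 .$$
The suprema are taken block by block because different blocks will move on different time scales.

**Lemma 2.** *There are nested partitions $\mathcal A_0=\{\mathcal B\},\mathcal A_1,\dots$ of $\mathcal B$ such that*
$$\log|\mathcal A_l|\le C2^l,\qquad \sup_{z\in\mathcal B}\ \sum_{l\ge0}\sqrt{2^lD(\mathcal A_l(z))}\le C\sqrt S .$$

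*Proof.* The embedding $H^2(0,1)\to H^1(0,1)$ is Hilbert–Schmidt, because evaluation of a function and of its derivative are uniformly bounded functionals on $H^2$. By (5), in the norm $\|z\|_*^2=\sum_bw_b\|z^b\|_{H^1}^2$ the set $\mathcal B$ is an ellipsoid with $\sum a_i^2\le CS$. Take the partitions given by (6).

Consider a cell of $\mathcal P_l$ of diameter $\rho>0$, and fix a point $z_0$ in it. Label each point $z$ of the cell by the integers
$$k_b=\big\lfloor 2^lw_b\|z^b-z_0^b\|_{H^1}^2/\rho^2\big\rfloor,\qquad b<2^l .$$
Their sum is at most $2^l$, so there are at most $4^{2^l}$ labels.

Let $A$ be the set of points of the cell with a given label. For $b<2^l$ we have $w_bd_b(A)^2\le C(k_b+1)2^{-l}\rho^2$. For the remaining blocks we have $d_b(A)\le C$ and $w_b\le2^{1-b}S$. Therefore
$$D(A)\le C\big(\rho^2+2^{-2^l}S\big).$$
Cells of diameter zero satisfy the same bound.

For $l\ge1$, let $\mathcal A_l$ be the common refinement of the labelled partitions at levels $1,\dots,l$. Then $\log|\mathcal A_l|\le C2^l$. The second claim follows from (6) and $D(\mathcal B)\le CS$. ∎

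The cells form a tree. Since $D(A)\le CS2^{-l}$ at level $l$, we can cut the tree at a finite level where $D(A)\le\delta_0$. Cells consisting of one trajectory are also made leaves. Choose a representative trajectory in each leaf. Since $L_b\le w_b/\delta_0$, every $z\in\mathcal B$ has a representative $z'$ with
$$|z(t)-z'(t)|_\Lambda\le1\qquad\text{for all }t. \tag{7}$$

### 4.2 Selection among trajectories

We write $\xi\wedge\xi'$ for the lowest common ancestor of two leaves.

**Lemma 3.** *In a finite rooted tree, let each internal node $v$ have $N_v$ children and a weight $D_v>0$, and let leaves have weight $0$. Suppose that $G>0$ and that*
$$\sum_v\sqrt{D_v(1+\log N_v)}\le G$$
*over the internal nodes of every path from the root to a leaf. Let $0<\varepsilon\le1$, and let $f_1,f_2,\dots$ be nonnegative functions on the leaves, fixed in advance.*

*There is a randomized rule that selects leaves $\xi_0,\xi_1,\dots$, using only $f_1,\dots,f_i$ to select $\xi_i$, such that for every $I$ and every leaf $\xi$,*
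$$\mathbf E\sum_{i=1}^I\big(f_i(\xi_i)+D_{\xi_{i-1}\wedge\xi_i}\big)\le e^{\varepsilon}\Big(\sum_{i=1}^If_i(\xi)+\frac{2G^2}{\varepsilon}\Big).$$

*Proof.* Put $\varepsilon_v=\varepsilon\sqrt{D_v(1+\log N_v)}/G$ and $\beta_v=\varepsilon_v/D_v$. We define numbers $g_i(v)\ge0$ from the leaves upward. On leaves, $g_i=f_i$. At an internal node $v$, let $\pi_i^v$ be the probability on its children $u$ proportional to $\exp(-\beta_v\sum_{i'\le i}g_{i'}(u))$, and put
$$Z_i^v=\sum_u\pi_{i-1}^v(u)\,e^{-\beta_vg_i(u)},\qquad g_i(v)=-(\beta_v^{-1}+D_v)\log Z_i^v .$$
Nonnegativity of the relative entropy of $\pi_i^v$ with respect to $\pi_{i-1}^v$ gives
$$\sum_u\pi_i^v(u)g_i(u)\le-\beta_v^{-1}\log Z_i^v .$$
Moreover $\pi_i^v(u)\ge\pi_{i-1}^v(u)e^{-\beta_vg_i(u)}$. Hence the total variation distance between the two probabilities is at most $1-Z_i^v\le-\log Z_i^v$.

Independently at each node, maintain a pointer to a child. At step $i$ it has law $\pi_i^v$, and it changes with probability equal to that total variation distance. Let $\xi_i^v$ be the leaf reached from $v$ by following the pointers, and put
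$$Y_i(v)=f_i(\xi_i^v)+D_{\xi_{i-1}^v\wedge\xi_i^v}.$$
If $u$ is the new pointer at $v$, then $Y_i(v)\le Y_i(u)+D_v\mathbf 1\{\text{the pointer changed}\}$. Independence and induction give $\mathbf EY_i(v)\le g_i(v)$.

The product of the $Z_i^v$ telescopes, so for every child $u$ we have $\prod_iZ_i^v\ge N_v^{-1}\exp(-\beta_v\sum_ig_i(u))$. Therefore
$$\sum_ig_i(v)\le(1+\varepsilon_v)\Big(\sum_ig_i(u)+\frac{D_v\log N_v}{\varepsilon_v}\Big)\le(1+\varepsilon_v)\sum_ig_i(u)+\frac{2G^2}{\varepsilon^2}\,\varepsilon_v .$$
Iterate this along the path from the root to $\xi$, on which $\sum_v\varepsilon_v\le\varepsilon$, and take $\xi_i=\xi_i^{\rm root}$. ∎

### 4.3 The law

Divide time into unit *epochs*, and each epoch into equal *steps* of length at most $\delta_0$. We first construct a discontinuous trajectory $x$ in $\mathbf R^J\subset\mathbf R^n$. Its values during a step are selected at the end of that step.

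Put $K=S/\varepsilon^3$. After step $i$ of an epoch, compute
$$B_i=\inf_z\Big(K\|z\|_{H^2}^2+\int_{\text{first $i$ steps}}U(t,z)\,dt\Big),$$
where $z$ ranges over the $\mathbf R^J$-valued $H^2$ trajectories on the epoch. The numbers $B_i$ are nondecreasing. If $B_i=0$, set $x=0$ during step $i$. The steps with $2^{m-1}\le B_i<2^m$ form *phase* $m\in\mathbf Z$ of the epoch. Its *radius* is $\varrho=(2^m/K)^{1/2}$.

In each phase, start the rule of Lemma 3 afresh on the tree of Section 4.1, with the representatives translated to the epoch and multiplied by $\varrho$.

- The loss $f_i$ of a leaf is the integral of $U$ along its representative during the current step.
- An internal cell $A$ has weight $C_1\varrho^2D(A)/\varepsilon$. Here $C_1$ is the constant in (10) below, which does not depend on how leaves are selected.
- During the step, $x$ equals the representative of the selected leaf.

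Finally, set $x=0$ at negative times, and fix a smooth probability density $\chi$ supported in $[1,2]$. The weights of the agent are
$$q^b(t)=\int\chi(s)\,x^b(t-\delta_bs)\,ds, \tag{8}$$
and the remaining coordinates are zero. The delay in (8) is at least one step, so the law is causal. Its trajectories are smooth and vanish near $t=0$.

## 5. The case of visual features

In [1], the features at a pixel $x$ form the probability vector $p_x=\operatorname{softmax}\big((q*u(t))(x)\big)$, where $u(t)$ is the current frame and $q$ is a bank of filters. Write $\langle\cdot\rangle$ for the average over pixels. After adding a constant, their quadratic-entropy potential is
$$U=\frac{\lambda_E}2\,|\langle p_x\rangle|^2+\frac{\lambda_C}2\big(1-\langle|p_x|^2\rangle\big)\ge0,\qquad \lambda_E,\lambda_C>0 .$$

**Proposition 1.** *Suppose that $\langle(z*u(t))^2\rangle\le z\cdot Az$ for every single filter $z$ and every $t$. Then $U\in\mathscr C(\Lambda)$, where $\Lambda$ acts as $2(\lambda_E+\lambda_C)A$ on each filter.*

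*Proof.* Differentiate along a line in weight space. At one pixel, let $d$ be the derivative of the argument of the softmax. Put $\bar d=\sum_ip_id_i$ and $v=\sum_ip_i(d_i-\bar d)^2\le|d|^2$. Then
$$p_i'=p_i(d_i-\bar d),\qquad p_i''=p_i\big((d_i-\bar d)^2-v\big).$$
Thus $|p'|^2\le v$, and $|f\cdot p''|\le v$ whenever $f$ has entries in $[0,1]$. It follows that $|U''|\le2(\lambda_E+\lambda_C)\langle|d|^2\rangle$. ∎

Theorem 1 therefore compares a causal law with the global minimum of the action for this nonconvex potential.

On a periodic retina with full-size filters, $A$ can be taken to be an envelope of the power spectra of the frames. Natural images have power roughly proportional to $|\omega|^{-2}$ [18], and the $j$-th lowest planar frequency has $|\omega|^2$ of order $j$. A Gaussian blur multiplies the power by $e^{-\sigma^2|\omega|^2}$. In suitable units, this suggests the model
$$\lambda_j=\kappa\,j^{-\beta}e^{-\sigma^2j},\qquad1\le j\le n. \tag{9}$$
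Here $\kappa$ is proportional to the squared contrast. The value $\beta=1$ describes natural images, and $\beta=0$ describes whitened ones.

**Proposition 2.** *Assume (9), with $\kappa\ge1$, $0\le\sigma\le1$ and $0\le\beta<4/3$. Up to constants that also depend on $\beta$,*
$$P(\Lambda)\asymp\kappa^{3/4}N^{1-3\beta/4},\qquad N=\min\{n,\ \sigma^{-2},\ \kappa^{1/(4+\beta)}\}.$$

*Proof.* For the lower bound, use (3) with $j=\lfloor N\rfloor$. We have $\lambda_j\ge\kappa N^{-\beta}/e$, and $\kappa N^{-\beta}\ge\kappa^{3/4}N^{1-3\beta/4}$ by the definition of $N$.

For the upper bound, use Theorem 1. If $N=\kappa^{1/(4+\beta)}$, take $J=\lfloor N\rfloor$, so that $\lambda_{J+1}\le\kappa N^{-\beta}=\kappa^{3/4}N^{1-3\beta/4}$. Otherwise take $J=n$. In both cases,
$$\sum_{j\le J}j^{-3\beta/4}e^{-3\sigma^2j/4}=O\big(N^{1-3\beta/4}\big).\qquad∎$$

For $\beta=1$ and $n\ge\kappa^{1/5}$, this reads
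$$P(\Lambda)\asymp\begin{cases}\kappa^{4/5},&0\le\sigma\le\kappa^{-1/10},\\[2pt]\kappa^{3/4}\sigma^{-1/2},&\kappa^{-1/10}\le\sigma\le1.\end{cases}$$
The series $\sum j^{-3/4}$ diverges, so at high resolution the unblurred spectrum overloads the agent and changes the exponent. Any fixed blur restores the exponent $3/4$, the comparison then being with the minimizer on the blurred stream.

On the unblurred stream, a law that is optimal up to constants keeps only about $\kappa^{1/5}$ modes. For convolutional features, this is the same as low-pass filtering the video. The acuity of this law thus grows with contrast, as in the developmental plan of [1].

## 6. Conclusions

For nonnegative potentials with a two-sided curvature bound $\Lambda$, information overloading is measured by $\operatorname{tr}\Lambda^{3/4}$ at high contrast. At every contrast, discarding modes and searching the others at random is optimal up to a logarithm. For the power-law spectra of Proposition 2, it is optimal up to constants.

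The lower bounds concern the whole class $\mathscr C(\Lambda)$. They are not claimed for the particular potential of Section 5. The law of Section 4 evaluates the potential globally and is not efficient. We have not removed the logarithm in (4) for general spectra at finite contrast, and for deterministic laws we have proved only a lower bound.

## Appendix A. Proofs of theorems

### Proof of Theorem 1

Discarding the retained eigenvalues that are smaller than $1$ increases the bracket in (2) by at most $1$. If no coordinate remains, take $q=0$ and apply Lemma 1. We may therefore assume $J\ge1$ and $\lambda_J\ge1$, and use the law of Section 4.3.

We may also assume that $T$ is an integer. Indeed, set $U=0$ after time $T$, which does not change $q$ on $[0,T]$, and extend $y$ to $(0,\lceil T\rceil)$ while increasing its $H^2$ norm by at most a constant factor.

**Smoothing.** Let $Q$ be the sum of $\varrho^2$ over all phases of all epochs. A change of leaf within a phase is called a *switch*. Let $V$ be the sum of $\varrho^2D(A)$ over all switches, where $A$ is the lowest common ancestor of the two leaves. We claim that, however the leaves are selected,
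$$\Gamma(q)\le(1+\varepsilon)W(x)+\frac{C_1}\varepsilon\,(V+SQ). \tag{10}$$

Let $o_b(t)$ be the oscillation of $x^b$ on the window $[t-2\delta_b,t]$. The derivatives of $\chi$ have zero integral, so (8) gives
$$|q^b-x^b|\le o_b,\qquad|\dot q^b|\le Co_b/\delta_b,\qquad|\ddot q^b|\le Co_b/\delta_b^2 .$$
Hence
$$|q-x|_\Lambda^2+|\dot q|^2+|\ddot q|^2\le C\sum_bL_bo_b^2. \tag{11}$$

Elements of $\varrho\mathcal B$ and their first derivatives are bounded by $C\varrho$. Suppose first that the window lies in one phase. If several leaves are used in it, their lowest common ancestor $A$ is also that of some two consecutive ones, and $o_b\le\varrho\,d_b(A)+C\varrho\delta_b$. If one leaf is used, then $o_b\le C\varrho\delta_b$. In either case,
$$o_b(t)^2\le C\varrho^2\delta_b^2+2\sum_{\text{switches in the window}}\varrho^2d_b(A)^2 .$$
If the window does not lie in one phase, every phase that meets it has an endpoint in it. Then $o_b(t)^2\le C\sum\varrho^2$, summed over those phases.

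A given instant belongs to the window for a set of times $t$ of measure at most $2\delta_b$. Phases have length at most $1$. Using $L_b\delta_b^2\le L_b\delta_b=w_b$ and (5), we obtain
$$\int_0^T\sum_bL_bo_b^2\,dt\le C(V+SQ).$$
Also $\int|q|^2\le\int|x|^2\le CQ$. Together with (1), (11) and Lemma 1, this proves (10).

**One phase.** The phases depend only on $U$. Consider phase $m$ of some epoch, and let $W_m,V_m$ be its contributions to $W,V$. By Lemma 2, Lemma 3 applies with $G^2=C\varrho^2S/\varepsilon$. By (7) and Lemma 1, every $z\in\varrho\mathcal B$ has a representative whose loss in the phase is at most $(1+\varepsilon)W_m(z)+\varrho^2/\varepsilon$. Since $\varrho^2S/\varepsilon^2=\varepsilon2^m$, we get
$$\mathbf E\Big(W_m(x)+\frac{C_1}\varepsilon V_m\Big)\le(1+C\varepsilon)W_m(z)+C\varepsilon2^m\qquad\text{for all }z\in\varrho\mathcal B. \tag{12}$$
Steps with $B_i=0$ contribute nothing. Indeed, Lemma 1 bounds the loss of the zero trajectory on the first $i$ steps by a finite multiple of $B_i$.

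**One epoch.** Let $\bar y$ be the projection of $y$ on the first $J$ coordinates. A subscript $e$ denotes restriction to the epoch, and $\|\cdot\|_e$ is the $H^2$ norm there. Put
$$M_e=K\|\bar y\|_e^2+W_e(\bar y).$$
Every $B_i$ is at most $M_e$, so the phases that occur satisfy $\sum_m2^m\le4M_e$.

If $2^m\ge K\|\bar y\|_e^2$, use (12) with $z=\bar y$. In each remaining phase, the inequality $B_i<2^m$ at its last step supplies $z\in\varrho\mathcal B$ with $W_m(z)<2^m$. The sum of $2^m$ over these remaining phases is at most $2K\|\bar y\|_e^2$. Finally,
$$SQ_e/\varepsilon=\varepsilon^2\sum_m2^m\le4\varepsilon^2M_e .$$
Adding these estimates gives
$$\mathbf E\Big(W_e(x)+\frac{C_1}\varepsilon(V_e+SQ_e)\Big)\le(1+C\varepsilon)W_e(\bar y)+CK\|\bar y\|_e^2 .$$

Sum over the epochs and apply (10). By Lemma 1,
$$W(\bar y)\le(1+\varepsilon)W(y)+\varepsilon^{-1}\lambda_{J+1}\|y\|_{L^2}^2 .$$
This gives (2) with $1+C\varepsilon$ in place of $1+\varepsilon$. Dividing $\varepsilon$ by a constant completes the proof. ∎

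### Tools for the lower bounds

The first lemma is an instance of Lasry–Lions regularization [19]. We write $\operatorname{dist}_\Lambda$ for distance in the seminorm $|\cdot|_\Lambda$.

**Lemma 4.** *For every finite nonempty $F\subset\mathbf R^n$, there is a time-independent $U_F\in\mathscr C(\Lambda)$ with*
$$\tfrac14\operatorname{dist}_\Lambda(x,F)^2\le U_F(x)\le\tfrac12\operatorname{dist}_\Lambda(x,F)^2 .$$

*Proof.* Put
$$U_F(x)=\sup_z\Big(\tfrac14\operatorname{dist}_\Lambda(z,F)^2-\tfrac12|x-z|_\Lambda^2\Big).$$
The two bounds follow from the choice $z=x$ and from the triangle inequality. The function $U_F+\frac12|\cdot|_\Lambda^2$ is a supremum of affine functions, so it is convex. Moreover,
$$U_F(x)-\tfrac12|x|_\Lambda^2=\sup_z\Big(\tfrac14\min_{p\in F}\big(|p|_\Lambda^2-2p\cdot\Lambda z\big)-|x-\tfrac z2|_\Lambda^2\Big).$$
The expression in parentheses is jointly concave in $(x,z)$, so its supremum over $z$ is concave in $x$. ∎

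**Lemma 5.** *Let $F$ be a finite nonempty set whose distinct points are at Euclidean distance at least $\rho$. Let $I$ be an interval of length $\lambda^{-1/4}$, and let $z\in H^2(I)$. If $\operatorname{dist}(z(t_0),F)>\rho/4$ for some $t_0\in I$, then*
$$\int_I\big(|\ddot z|^2+\lambda\operatorname{dist}(z,F)^2\big)dt\ge10^{-4}\rho^2\lambda^{3/4}.$$

*Proof.* By scaling, assume $\rho=\lambda=1$. Suppose the integral is smaller than $10^{-4}$. Then $z$ is uniformly within $1/100$ of an affine path $a$. Hence $\operatorname{dist}(a(t_0),F)\ge1/5$ and $\int_I\operatorname{dist}(a,F)^2\le4\cdot10^{-4}$.

The set $E=\{t\in I:\operatorname{dist}(a(t),F)<1/10\}$ is a finite union of intervals. In each of them, $a$ travels a distance at most $1/5$. It travels at least $4/5$ between two consecutive ones, and at least $1/10$ between $t_0$ and $E$. Its speed is constant, so $I\setminus E$ has measure at least $1/3$. Thus $\int_I\operatorname{dist}(a,F)^2\ge1/300$, a contradiction. ∎

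All the streams below have the same form. We choose nonempty finite sets $F(t)$, $1\le t\le2$, which decrease with $t$ and lie in the Euclidean ball of radius $2$. We put $U(t,\cdot)=U_{F(t)}$ on $[1,2]$ and $U=0$ at other times.

Take $p\in F(2)$ and a fixed smooth function $\psi$, supported in $(0,3)$ and equal to $1$ on $[1,2]$. The trajectory $y=\psi p$ has $W(y)=0$ and $R(y)\le C$. On the other hand, every trajectory has $\Gamma(q)\ge c\,\mathcal E$, where
$$\mathcal E=\int_1^2\big(|\ddot q|^2+\operatorname{dist}_\Lambda(q,F(t))^2\big)dt .$$
It is therefore enough to bound $\mathbf E\,\mathcal E$ from below for every law. The expectation may also average over a random choice of the sets, independent of the seed.

We shall use the volume bound that, for $0<\rho\le1$, the unit ball of $\mathbf R^j$ contains at least $\rho^{-j}$ points at mutual distance at least $\rho$.

### Proof of Theorem 3

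Put $\lambda=\lambda_j$. Since $P\ge1$, we may assume $\lambda\ge1$. Let $z$ be the projection of $q$ on the first $j$ coordinates. Let $F(1)$ be a $\rho$-separated subset of the unit ball in those coordinates.

Consider an interval $I\subset[1,2]$ of length $\lambda^{-1/4}$. Let $p_I$ be a point of $F(1)$ nearest to the value of $z$ at the midpoint of $I$, with ties broken by a fixed rule. We claim that if $p_I\notin F(t)$ during the second half of $I$, then $I$ contributes at least $10^{-4}\rho^2\lambda^{3/4}$ to $\mathcal E$.

If $\operatorname{dist}(z,F(1))>\rho/4$ somewhere in $I$, this follows from Lemma 5. Otherwise, continuity keeps $z$ within $\rho/4$ of $p_I$ throughout $I$. Its distance from $F(t)$ is then at least $3\rho/4$ during the second half, which proves the claim.

**Randomized laws.** Take $\rho=1/2$ and $|F(1)|=2^j$. Use $\min\{j,\lfloor\lambda^{1/4}\rfloor\}$ consecutive intervals. At each midpoint, delete a uniformly random half of the surviving points. By causality, $p_I$ is determined before this deletion, so it is absent afterward with probability at least $1/2$. Therefore
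$$\mathbf E\,\mathcal E\ge c\min\{j,\lambda^{1/4}\}\,\lambda^{3/4}.$$

**Deterministic laws.** Use $M=\lfloor\lambda^{1/4}\rfloor$ intervals, with $|F(1)|=M+1$ and $\rho=(M+1)^{-1/j}$. At each midpoint, delete $p_I$ if it is still present. For a deterministic causal law, this defines one fixed stream by induction, and at least one point survives. We obtain
$$\mathcal E\ge cM\rho^2\lambda^{3/4}\ge c\,\lambda^{1-1/(2j)}.$$
This proves (3).

**Comparison with $\Phi$.** Let $\Psi=\max\{1,\max_j\min\{\lambda_j,j\lambda_j^{3/4}\}\}$, so that $P\ge c\Psi$. Let $J$ be the number of eigenvalues larger than $\Psi$. For $j\le J$ we have $j\lambda_j^{3/4}\le\Psi$, and in particular $J\le\Psi$. Hence
$$\Phi\le\Psi+\Psi\sum_{j\le J}\frac1j\le\Psi(2+\log\Psi).$$
This gives the lower bound in (4). The upper bound is Theorem 1. ∎

### Proof of Theorem 2

The upper bound is Theorem 1 with $J=n$, for $\kappa$ so large that $\operatorname{tr}\Lambda^{3/4}\ge1$.

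For the lower bound we use two facts about the random walk on a finite connected electrical network. Let $\mathsf c$ be twice the sum of the edge conductances, $\Omega$ the effective resistance, and $H(u,v)$ the expected hitting time of $v$ from $u$.

The first fact is the commute time identity [20]:
$$H(u,v)+H(v,u)=\mathsf c\,\Omega(u,v).$$
The second is the theorem of Ding, Lee and Peres [15]. From some starting vertex, the expected time to visit every vertex is at least
$$c\,\mathsf c\,\big(\mathbf E\max_v\eta_v\big)^2, \tag{13}$$
with a universal constant. Here $\eta$ is the Gaussian free field: the centered Gaussian process that vanishes at a fixed vertex and satisfies $\mathbf E(\eta_u-\eta_v)^2=\Omega(u,v)$.

**A tree in weight space.** Let $s_j$ be the positive eigenvalues of $\Lambda_0$. Group them according to the largest integer power of $2$ not exceeding $s_j^{3/4}$. In this proof, $b=1,\dots,B$ indexes these groups, $w_1>\dots>w_B$ are the corresponding powers of $2$, and $n_b$ is the size of group $b$. Put
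$$\tau=\sum_bn_bw_b\ge\tfrac12\operatorname{tr}\Lambda_0^{3/4},\qquad r_b=\frac{n_bw_b^2}\tau,\qquad a_b=\frac1{w_b}\sum_{b'\ge b}r_{b'} .$$
Since the $w_b$ are distinct powers of $2$,
$$\sum_ba_b=\sum_{b'}r_{b'}\sum_{b\le b'}\frac1{w_b}\le2\sum_{b'}\frac{r_{b'}}{w_{b'}}=2 .$$

In the coordinates of group $b$, choose a set $F_b$ of $2^{n_b}$ points of norm at most $\sqrt{a_b}$, at mutual distance at least $\rho_b=\sqrt{a_b}/2$. The product $F=F_1\times\dots\times F_B$ lies in the ball of radius $2$.

Regard $F$ as the set of leaves of the tree of prefixes. Give resistance $r_b$ to each edge between depths $b-1$ and $b$. If two leaves first differ in group $b$, then
$$\Omega(p,p')=2a_bw_b=8\rho_b^2w_b. \tag{14}$$
The resistance between any two vertices is at most $2a_1w_1\le4w_1$.

The Gaussian free field pinned at the root has independent increments of variance $r_b$ on the edges. Descend from the root, always choosing the largest increment. This gives
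$$\mathbf E\max_v\eta_v\ge c\sum_b\sqrt{r_bn_b}=c\sqrt\tau .$$

Start a random walk $X$ at a vertex for which (13) holds. Put $M=|F|$ and $\zeta_0=0$. For $1\le i\le M$, let $\zeta_i$ be the first time at which $i$ distinct leaves have been visited. Every internal vertex lies between two leaves, so $\zeta_M$ is the cover time. Thus
$$\mathbf E\,\zeta_M\ge c\,\mathsf c\,\tau. \tag{15}$$
Let $F^i$ be $F$ without the first $i$ leaves visited. Divide $[1,2]$ into equal intervals $I_0,\dots,I_{M-1}$, and put $F(t)=F^i$ on $I_i$.

**The cost of avoiding the walk.** Suppose that points $p_i\in F^i$ are chosen as functions of $F^0,\dots,F^i$ and of an independent seed. The walk cannot hit $p_i$ before time $\zeta_{i+1}$. The strong Markov property therefore gives
$$\mathbf E(\zeta_{i+1}-\zeta_i)=\mathbf E\big(H(X_{\zeta_i},p_i)-H(X_{\zeta_{i+1}},p_i)\big).$$
Sum over $0\le i<M$, and use
$$H(v,p_i)-H(v,p_{i-1})\le H(p_{i-1},p_i)\le\mathsf c\,\Omega(p_{i-1},p_i).$$
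With $Y=\sum_{i=1}^{M-1}\Omega(p_{i-1},p_i)$, we obtain $\mathbf E\,\zeta_M\le\mathsf c\,(4w_1+\mathbf EY)$. By (15),
$$\mathbf EY\ge c\tau-4w_1. \tag{16}$$

**Rounding a causal trajectory.** Let $z$ be the projection of $q$ on the range of $\Lambda_0$, and put $\rho=\min_b\rho_b$. Let $t_i$ be the first time in the closed interval $I_i$ at which $z$ is within $\rho/4$ of $F^i$, and let $p_i$ be the point approached. If there is no such time, call $I_i$ *lost*, and let $p_i$ be the first element of $F^i$ in a fixed ordering. By causality, (16) applies to these points.

We claim that, for all $\kappa$ above a threshold depending only on $\Lambda_0$,
$$\mathcal E\ge c\,\kappa^{3/4}Y. \tag{17}$$
A lost interval contributes at least $\kappa(\min_js_j)\rho^2/(16M)$ to $\mathcal E$. Since $Y\le4Mw_1$, this proves (17) for large $\kappa$ whenever some interval is lost.

Suppose that no interval is lost. Let $p_{i-1}\ne p_i$, and let $b$ be the first group in which they differ. Between $t_{i-1}$ and $t_i$, the component of $z$ in group $b$ passes between two of the disjoint closed balls of radius $\rho_b/4$ around the points of $F_b$. At some time, its distance from $F_b$ therefore exceeds $\rho_b/4$.

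All eigenvalues of $\Lambda$ in this group are at least $\lambda=\kappa w_b^{4/3}$. For large $\kappa$, that time belongs to an interval of length $\lambda^{-1/4}$ contained in $I_{i-1}\cup I_i$. By Lemma 5 and (14), this interval contributes to $\mathcal E$ at least
$$10^{-4}\rho_b^2\,\kappa^{3/4}w_b=c\,\kappa^{3/4}\,\Omega(p_{i-1},p_i).$$
Almost every time belongs to at most two of the sets $I_{i-1}\cup I_i$. Summing over $i$ proves (17).

**Conclusion.** By (16) and (17), for large $\kappa$,
$$P(\kappa\Lambda_0)\ge\kappa^{3/4}(c\tau-Cw_1).$$
Inequality (3) with $j=1$ also gives $P(\kappa\Lambda_0)\ge c\,\kappa^{3/4}w_1$ for large $\kappa$. Adding a constant multiple of the second inequality to the first yields
$$P(\kappa\Lambda_0)\ge c\,\kappa^{3/4}\tau\ge c\operatorname{tr}(\kappa\Lambda_0)^{3/4}.\qquad∎$$

## References

[1] A. Betti, M. Gori, and S. Melacci, "Cognitive action laws: The case of visual features," arXiv:1808.09162, 2018.

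[2] A. Betti and M. Gori, "The principle of least cognitive action," *Theoretical Computer Science*, vol. 633, 2016.

[3] A. Betti and M. Gori, "Nature-inspired local propagation," arXiv:2402.05959, 2024.

[4] G. Goel, Y. Lin, H. Sun, and A. Wierman, "Beyond online balanced descent: An optimal algorithm for smoothed online optimization," arXiv:1905.12776, 2019.

[5] L. He, S. Yang, W. Jiang, and L. Zhang, "Optimal competitive ratios for chasing convex functions with quadratic growth," arXiv:2611.08078, 2026.

[6] G. Shi, Y. Lin, S.-J. Chung, Y. Yue, and A. Wierman, "Online optimization with memory and competitive control," arXiv:2002.05318, 2020.

[7] O. Sabag, S. Lale, and B. Hassibi, "Optimal competitive-ratio control," arXiv:2206.01782, 2022.

[8] Y. Lin, G. Goel, and A. Wierman, "Online optimization with predictions and non-convex losses," arXiv:1911.03827, 2019.

[9] L. Zhang, L. He, W. Jiang, and S. Lu, "Revisiting smoothed online learning: Competitive ratio, dynamic regret with switching cost, and best of both worlds," arXiv:2610.24370, 2026.

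[10] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning*, vol. 39, 2000.

[11] Y. Bartal, A. Blum, C. Burch, and A. Tomkins, "A polylog(n)-competitive algorithm for metrical task systems," in *Proc. STOC*, 1997.

[12] P. Gaillard and S. Gerchinovitz, "A chaining algorithm for online nonparametric regression," in *Proc. COLT*, 2015.

[13] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[14] D. Coppersmith, P. Doyle, P. Raghavan, and M. Snir, "Random walks on weighted graphs and applications to on-line algorithms," *Journal of the ACM*, vol. 40, 1993.

[15] J. Ding, J. R. Lee, and Y. Peres, "Cover times, blanket times, and majorizing measures," *Annals of Mathematics*, vol. 175, 2012.

[16] S. Bubeck, C. Coester, and Y. Rabani, "The randomized k-server conjecture is false!" in *Proc. STOC*, 2023.

[17] A. Borodin, N. Linial, and M. Saks, "An optimal on-line algorithm for metrical task system," *Journal of the ACM*, vol. 39, 1992.

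[18] D. J. Field, "Relations between the statistics of natural images and the response properties of cortical cells," *Journal of the Optical Society of America A*, vol. 4, 1987.

[19] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel Journal of Mathematics*, vol. 55, 1986.

[20] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari, "The electrical resistance of a graph captures its commute and cover times," *Computational Complexity*, vol. 6, 1996.
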